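# Removable sets for the proximal mapping in the sense of the Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a 1-coercive Legendre function on a reflexive Banach space, and let $P_\lambda f$ be the Bregman proximal mapping of a lower semicontinuous function $f$. We assume that $\lambda$ is below the prox-boundedness threshold and that $\lambda f+g$ is proper and weakly lower semicontinuous. Kan and Song proved in $\mathbb R^n$ that $P_\lambda f$ is single valued on $\operatorname{int}(\operatorname{dom}g)$ exactly when $\lambda f+g$ is essentially strictly convex. We show that, if $\lambda f+g$ is not convex, then for some finite $k$ the dual space contains a delta-convex surface of codimension $k$ along which every value of $P_\lambda f\circ\nabla g^*$ has nonzero reduced Čech cohomology in degree $k-1$. Conversely, every such surface contains all points of multivaluedness of some nonconvex example. This determines exactly which sets may be ignored when the convexity of $\lambda f+g$ is deduced from single-valuedness, or from the vanishing of the cohomology of the values. In $\mathbb R^n$ we also compute the Hausdorff dimension of the set where $P_\lambda f\circ\nabla g^*$ has nonconvex values.

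*Keywords:* Bregman distance; Proximal mapping; Convexity; Single-valuedness; Delta-convex surface; Removable set

## 1. Introduction

Let $X$ be a real reflexive Banach space, let $g:X\to(-\infty,+\infty]$ be a 1-coercive Legendre function, and put $U=\operatorname{int}(\operatorname{dom}g)$. The *Bregman distance* from $w\in X$ to $x\in U$ is
$$D_g(w,x)=g(w)-g(x)-\langle\nabla g(x),w-x\rangle .$$
With $f:X\to(-\infty,+\infty]$ and $\lambda>0$ one associates the *envelope* and the *proximal mapping*
$$e_\lambda f(x)=\inf_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\},\qquad P_\lambda f(x)=\operatorname*{argmin}_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\}.$$
For $g=\frac12\|\cdot\|^2$ on a Hilbert space these are the classical objects of Moreau [1,2]. If in addition $f$ is the indicator function $\iota_C$ of a set, then $P_\lambda f$ is the metric projection $P_C$.

By the Bunt–Motzkin theorem, a subset of $\mathbb R^n$ with an everywhere single-valued metric projection is convex. Wang [3] extended this to proximal mappings, and Bauschke et al. [4] to Bregman projections. Kan and Song [5, Theorem 4.3] unified the two results. For $X=\mathbb R^n$, $f$ lower semicontinuous and $\lambda$ below the prox-boundedness threshold, they proved that $P_\lambda f$ is single valued on $U$ if and only if $\lambda f+g$ is essentially strictly convex. Volle and Hiriart-Urruty [6] obtained such a characterization for weakly lower semicontinuous functions on reflexive spaces; see also [7]. Wang and Themelis [8] showed in $\mathbb R^n$ that $\lambda f+g$ is convex as soon as all values of $P_\lambda f$ are convex; see also [9]. The nonconvex Chebyshev sets in the recent preprint [10] show that weak lower semicontinuity cannot be omitted, even in Hilbert space.

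These criteria ask for a singleton or a convex set at every point. Several results suggest that less should suffice. Vlasov [11] proved that a boundedly compact set with acyclic sets of nearest points is a sun. Tsar'kov [12] and Ricceri [13] found points of nonuniqueness in every dense convex set. Connectedness properties of the singular set of a metric projection in Hilbert space were proved in [14,15]. Albano and Cannarsa [16] gave conditions under which singularities of semiconcave functions on $\mathbb R^n$ propagate along Lipschitz images of higher dimension.

The relevant class of surfaces was identified by Zajíček [17], who covered the singular sets of convex functions by countably many delta-convex (DC) surfaces. Pavlica [18] proved a converse for hypersurfaces in $\mathbb R^n$. For distance functions in finite dimensions, Miura and Tanaka [19] showed that the singular set is a countable union of DC hypersurfaces up to a set of codimension two, and they obtained DC surfaces of higher codimension through certain special points. Białożyt [20] computed the dimension of the singular set for definable sets.

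This leads to the following question: at which points, and in how weak a form, must uniqueness be checked in order to conclude that $\lambda f+g$ is convex? We answer it under the hypotheses of [5], in any reflexive space, provided that $\lambda f+g$ is weakly lower semicontinuous (which is automatic in $\mathbb R^n$). Given sets $E_k\subset U$, consider the condition
$$\check H^{k-1}(P_\lambda f(x))=0\quad\text{for all integers }1\le k\le\dim X\text{ and all }x\in U\setminus E_k,$$
where $\check H$ is reduced Čech cohomology for the weak topology. Singletons, convex sets and all contractible sets have vanishing cohomology. We prove that this condition forces the convexity of $\lambda f+g$, for all such $f$, *if and only if no $\nabla g(E_k)$ contains a DC surface of codimension $k$*.

In Section 2 we collect basic properties of $P_\lambda f$ and attach an integer index to its nonconvex values. In Section 3 we show that values of least index persist along a DC surface, and we construct an example on every DC surface. We also extend Białożyt's formula to all closed subsets of $\mathbb R^n$. In Section 4 we characterize the removable sets and strengthen the theorem of Kan and Song.

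## 2. Continuity of $P_\lambda f$ and the index of its values

Throughout, $X\ne\{0\}$ is a real reflexive Banach space, and $I$ is the set of integers $k$ with $1\le k\le\dim X$. We write $\dim K$ for the dimension of the affine hull of $K$, $\dim_H$ for Hausdorff dimension, and $\mathcal H^s$ for Hausdorff measure. The Euclidean norm of $\mathbb R^k$ is $|\cdot|$, and its unit sphere is $\mathbb S^{k-1}$. A continuous linear map $\pi\in L(X,\mathbb R^k)$ has the form $\pi w=(\langle e_i,w\rangle)_{i=1}^k$ with $e_i\in X^*$, and its adjoint is $\pi^*a=\sum_i a_ie_i$.

Legendre functions and essential strict convexity are understood as in [21]; in $\mathbb R^n$ these are the usual notions. We use the following facts from [21, Section 5].

- If $g$ is Legendre and 1-coercive (that is, $g(w)/\|w\|\to+\infty$ as $\|w\|\to\infty$), then $U\neq\emptyset$, and $g$ is continuous, Gâteaux differentiable and strictly convex on $U$. Moreover, $g^*$ is Gâteaux differentiable on $X^*$, and $\nabla g:U\to X^*$ is a bijection with inverse $\nabla g^*$.
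- A proper lower semicontinuous convex function with finite conjugate is essentially strictly convex if and only if its conjugate is Gâteaux differentiable.

**Definition 2.1.** The *threshold* of $f:X\to(-\infty,+\infty]$ is
$$\lambda_f=\sup\{\mu>0: e_\mu f(x)>-\infty\text{ for some }x\in U\}.$$
We call $f$ *admissible* if $f$ is lower semicontinuous, $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, $\lambda<\lambda_f$, and $\lambda f+g$ is weakly lower semicontinuous.

**Remark 1.** From now on, $g$ is Legendre and 1-coercive, $\lambda>0$ is fixed, and $f$ is admissible. For $X=\mathbb R^n$ these are the hypotheses of [5, Theorem 4.3]. In general, the last requirement of Definition 2.1 holds whenever $f$ is weakly lower semicontinuous.

Put
$$h=\lambda f+g,\qquad \varphi=h^*,\qquad M(y)=\operatorname*{argmin}_w\{h(w)-\langle y,w\rangle\}\quad(y\in X^*).$$
For $y=\nabla g(x)$ we have $\lambda f(w)+D_g(w,x)=h(w)-\langle y,w\rangle+g^*(y)$. Hence
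$$M=P_\lambda f\circ\nabla g^*,\qquad \lambda\, e_\lambda f\circ\nabla g^*=g^*-\varphi. \tag{2.1}$$
Since $\lambda<\lambda_f$, there is $\mu>\lambda$ such that $\mu f+g$ has a continuous affine minorant $\ell$. Then $h\ge\frac\lambda\mu\ell+(1-\frac\lambda\mu)g$. As $g$ is 1-coercive and has a continuous affine minorant, for each $t>0$ there is $c_t\in\mathbb R$ with
$$h(w)\ge t\|w\|-c_t\quad\text{for all }w\in X. \tag{2.2}$$

The next two lemmas are essentially known (cf. [5,6,8,9]). Their proofs use only that $h$ is proper, weakly lower semicontinuous and satisfies (2.2).

**Lemma 2.1.**

(i) *Each $M(y)$ is nonempty and weakly compact, $M$ is bounded on bounded sets, and $\varphi$ is finite and Lipschitz on bounded sets.*

(ii) *If $y_j\to y$ and $w_j\in M(y_j)$, then a subsequence of $\{w_j\}$ converges weakly to a point of $M(y)$.*

(iii) *$\varphi'(y;d)=\max_{w\in M(y)}\langle d,w\rangle$ for all $y,d\in X^*$. Consequently $\partial\varphi(y)=\overline{\operatorname{conv}}\,M(y)$, and for $\pi\in L(X,\mathbb R^k)$ the function $\psi(a)=\varphi(y+\pi^*a)$ satisfies*
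$$\partial\psi(a)=\operatorname{conv}\pi M(y+\pi^*a). \tag{2.3}$$

**Proof.** (i) For $\|y\|\le t-1$, (2.2) gives $h(w)-\langle y,w\rangle\ge\|w\|-c_t$. So the sublevel sets of $h-y$ are weakly compact. Comparison with a fixed point of $\operatorname{dom}h$ bounds $M(y)$ uniformly for these $y$. The assertion on $\varphi$ follows because $\emptyset\neq M(y)\subset\partial\varphi(y)$.

(ii) By (i) we may assume that $w_j\to w$ weakly. Then
$$h(w)\le\liminf_j h(w_j)=\lim_j\big(\langle y_j,w_j\rangle-\varphi(y_j)\big)=\langle y,w\rangle-\varphi(y),$$
so $w\in M(y)$.

(iii) For $t>0$, $w\in M(y)$ and $w_t\in M(y+td)$, we have
$$\langle d,w\rangle\le\frac{\varphi(y+td)-\varphi(y)}t\le\langle d,w_t\rangle .$$
Let $t\searrow0$ and use (ii). The two subdifferential formulas follow by comparing support functions. □

**Lemma 2.2.** *The function $h$ is convex if and only if every $M(y)$ is convex. In that case $M=\partial\varphi$.*

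**Proof.** Necessity is clear. If every $M(y)$ is convex, then $M=\partial\varphi$ by Lemma 2.1. Thus $y\in\partial h^{**}(w)$ implies $w\in M(y)$, and so $h(w)=\langle y,w\rangle-\varphi(y)=h^{**}(w)$. By the Brøndsted–Rockafellar theorem [22, Section 3.1], each $w\in\operatorname{dom}h^{**}$ is the limit of points $w_j\in\operatorname{dom}\partial h^{**}$ with $h^{**}(w_j)\to h^{**}(w)$. Lower semicontinuity gives $h(w)\le h^{**}(w)$. Hence $h=h^{**}$. □

We now measure how many linear functionals are needed to detect that a set is not convex.

**Definition 2.2** (*Index and hollow sets*). Let $K$ be a nonempty weakly compact subset of $X$. Its *index* $\operatorname{ind}K$ is the least $k\geq1$ such that $\pi K$ is nonconvex for some $\pi\in L(X,\mathbb R^k)$, and is $+\infty$ if there is no such $k$. A compact set $K$ is *$k$-hollow* if $\dim K=k<\infty$, $K$ is not convex, and $K$ contains the relative boundary of $\operatorname{conv}K$. It is *hollow* if it is $k$-hollow for some $k$.

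**Lemma 2.3.** *Let $K\subset X$ be nonempty and weakly compact, and let $\pi\in L(X,\mathbb R^k)$. If $\pi K$ is nonconvex, then $\operatorname{ind}K\le\dim\pi K$. If $K$ is nonconvex, then $\operatorname{ind}K$ is finite and $\operatorname{ind}K\le\dim K$.*

**Proof.** Let $d=\dim\pi K$. Composing $\pi$ with a linear map into $\mathbb R^d$ that is injective on the affine hull of $\pi K$ gives the first assertion.

Now let $w\in\operatorname{conv}K\setminus K$. Some basic weak neighborhood of $w$ misses $K$. The finitely many functionals defining it give a map $\pi$ with $\pi w\in\operatorname{conv}\pi K\setminus\pi K$. Since $\dim\pi K\le\dim K$, the second assertion follows from the first. □

For a nonempty open set $V\subset X^*$, define
$$N=\{y\in X^*:M(y)\text{ is not convex}\},\qquad \kappa(V)=\min_{y\in V}\operatorname{ind}M(y).$$
By Lemma 2.3, $\kappa(V)\in I$ if $V$ meets $N$, and $\kappa(V)=+\infty$ otherwise. By Lemma 2.2, $\kappa(X^*)$ is finite exactly when $\lambda f+g$ is not convex. This number can also be read off from constrained proximal problems.

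**Proposition 2.1.** *If $\lambda f+g$ is not convex, then $\kappa(X^*)$ is the least $k$ such that, for some $x\in U$ and $\pi\in L(X,\mathbb R^k)$, the function*
$$p\mapsto\inf\Big\{f(w)+\frac1\lambda D_g(w,x):\pi w=p\Big\}$$
*is not convex.*

**Proof.** Let $y=\nabla g(x)$. Up to a positive factor and an additive constant, this function is $u(p)=\inf\{h(w)-\langle y,w\rangle:\pi w=p\}$. The infimum is attained when finite, so the sublevel sets of $u$ are images under $\pi$ of weakly compact sets. Hence $u$ is proper and lower semicontinuous, and it inherits (2.2). The set of minimizers of $u-\langle a,\cdot\rangle$ is $\pi M(y+\pi^*a)$. By Lemma 2.2, applied in $\mathbb R^k$, $u$ is convex if and only if all these sets are convex. Now let $y$ and $\pi$ vary. □

**Example 2.1.** Let $X=\mathbb R^k\times\mathbb R^{n-k}$, $g=\frac12|\cdot|^2$ and $f=\iota_C$ with $C=\mathbb S^{k-1}\times\{0\}$. Then $P_\lambda f$ is single valued outside $\{0\}\times\mathbb R^{n-k}$. On this subspace its value is the $k$-hollow set $C$. A noninjective linear map on $\mathbb R^k$ sends the unit sphere and the unit ball to the same set, so $\kappa(X^*)=k$.

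## 3. The set of points where $P_\lambda f$ has nonconvex values

We shall show that the pattern of Example 2.1 is present whenever $\lambda f+g$ is not convex, with a DC surface in place of the subspace.

**Definition 3.1** (*DC surfaces*). Let $k\in I$. A set $S\subset X^*$ is a *DC surface of codimension $k$* if
$$S=\{s(b):b\in Y,\ \|b\|<r\},\qquad s(b)=y_0+b+\pi^*A(b), \tag{3.1}$$
where

- $y_0\in X^*$, $r>0$, and $\pi\in L(X,\mathbb R^k)$ is onto;
- $Y$ is a closed complement of $\pi^*\mathbb R^k$ in $X^*$;
- $A:Y\to\mathbb R^k$ satisfies $A(0)=0$ and has components $A_i=\alpha_i-\beta_i$ with $\alpha_i,\beta_i$ convex and Lipschitz.

A Lipschitz convex function on a ball of $Y$ has a Lipschitz convex extension to $Y$, so it is enough to define $\alpha_i,\beta_i$ for $\|b\|<r$. If $k=\dim X$, then $S$ is a point.

We denote by $\check H^j(K)$ the reduced Čech cohomology, with integer coefficients, of a nonempty weakly compact set $K$ in its weak topology. In particular, $\check H^0(K)=0$ means that $K$ is connected. We need only the following standard properties [23, Chapters IX and X].

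- The groups are homotopy invariant and vanish for a point.
- $\check H^j(\mathbb S^{k-1})$ is $\mathbb Z$ for $j=k-1$ and is zero otherwise.
- (Continuity.) If $K$ is the intersection of a decreasing sequence of compact Hausdorff spaces $K_i$, then a class on $K_1$ that vanishes on $K$ already vanishes on some $K_i$.

**Lemma 3.1.** *Let $S$ be given by (3.1). Then $\pi$ is injective on the affine hull of $M(y)$, and hence $\dim M(y)\le k$, for all $y$ in a dense $G_\delta$ subset of $S$. If $X=\mathbb R^n$, this also holds for $\mathcal H^{n-k}$-almost all $y\in S$.*

**Proof.** The set $W=\bigcup_{y\in S}M(y)$ is bounded. Choose $L\ge\sup_{w\in W}|\pi w|$, and put $c=L\sum_i(\alpha_i+\beta_i)$. For $w\in W$, the function
$$\langle s(b),w\rangle+c(b)=\langle y_0+b,w\rangle+\sum_i\big[(L+(\pi w)_i)\alpha_i(b)+(L-(\pi w)_i)\beta_i(b)\big]$$
is convex in $b$. For $\|b\|<r$ we have $\varphi(s(b))=\sup_{w\in W}\{\langle s(b),w\rangle-h(w)\}$. Hence $\varphi\circ s+c$ is convex and continuous on this ball.

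A continuous convex function on an open convex subset of a reflexive space is Fréchet differentiable on a dense $G_\delta$ set, and almost everywhere in finite dimensions [24]. Apply this to $\varphi\circ s+c$ and to all $\alpha_i,\beta_i$. At a common point $b$ of differentiability, both $s$ and $\varphi\circ s$ are differentiable.

For $w\in M(s(b))$, the function $\varphi\circ s-\langle s(\cdot),w\rangle$ attains its minimum $-h(w)$ at $b$. Therefore
$$\langle s'(b)v,w\rangle=(\varphi\circ s)'(b)v\quad\text{for all }v\in Y.$$
So the difference of two points of the affine hull of $M(s(b))$ annihilates $s'(b)Y$. Since $s'(b)Y+\pi^*\mathbb R^k=X^*$, such a difference is zero if it lies in $\ker\pi$. Finally, $s$ is a bi-Lipschitz map of the ball onto $S$, so it preserves dense $G_\delta$ sets and null sets. □

The next lemma is where the minimality of the index is used. The device of following singularities by means of a resolvent comes from earlier work on their propagation (cf. [14–16]).

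**Lemma 3.2.** *Let $V\subset X^*$ be open with $\kappa(V)=k<\infty$. Then, for every $y\in V$ and $\pi\in L(X,\mathbb R^k)$, the set $\pi M(y)$ contains the boundary in $\mathbb R^k$ of $\operatorname{conv}\pi M(y)$.*

**Proof.** Put $\psi(a)=\varphi(y+\pi^*a)$ and $T(a)=\pi M(y+\pi^*a)$. By Lemma 2.1, $T$ has closed graph and $\partial\psi(a)=\operatorname{conv}T(a)$. Let $p\in\partial\psi(0)\setminus T(0)$. We must show that $p$ is an interior point of $\partial\psi(0)$.

The resolvent $J=(\mathrm{Id}+\partial\psi)^{-1}$ is a continuous map of $\mathbb R^k$ into itself [1]. It satisfies $Jp=0$ and $z-Jz\in\partial\psi(Jz)$ for all $z$. Since the graph of $T$ is closed, there is an open ball $G$ centered at $p$ such that
$$y+\pi^*Jz\in V\quad\text{and}\quad z-Jz\notin T(Jz)\qquad\text{for all }z\in G.$$
For these $z$ the set $T(Jz)$ is nonconvex. By Lemma 2.3 and the definition of $\kappa(V)$, it has dimension $k$. Thus $\partial\psi(a)$ has nonempty interior for every $a\in J(G)$.

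These interiors are pairwise disjoint. Indeed, if $q\in\operatorname{int}\partial\psi(a)\cap\partial\psi(a')$, then $q+t(a'-a)\in\partial\psi(a)$ for small $t>0$, and monotonicity gives $-t|a-a'|^2\ge0$.

It follows that $J(G)$ is countable. It is also connected, so $J(G)=\{0\}$. This means that $G\subset\partial\psi(0)$. □

**Theorem 3.1.** *Suppose that $f$ is admissible and that the open set $V\subset X^*$ meets $N$. Let $k=\kappa(V)$, and let $y_0\in V$ satisfy $\operatorname{ind}M(y_0)=k$. Then there is a DC surface $S\subset V$ of codimension $k$ through $y_0$ with the following properties.*

(i) *$M(y)$ is $k$-hollow for all $y$ in a dense $G_\delta$ subset of $S$, and for $\mathcal H^{n-k}$-almost all $y\in S$ if $X=\mathbb R^n$.*

(ii) *For every $y\in S$, $\operatorname{ind}M(y)=k$ and $\check H^{k-1}(M(y))\ne0$.*

**Proof.** *Step 1: a hole of fixed size.* Choose $\pi\in L(X,\mathbb R^k)$ with $\pi M(y_0)$ nonconvex. Write $Q(y)=\operatorname{conv}\pi M(y)$, and take $p_0\in Q(y_0)\setminus\pi M(y_0)$. By Lemma 2.1(ii), there are a ball $\Omega=\{p:|p-p_0|\le\rho\}$ with $\rho>0$ and a bounded open ball $V_0\subset V$ centered at $y_0$ such that
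$$\Omega\cap\pi M(y)=\emptyset\quad\text{for all }y\in V_0. \tag{3.2}$$
By Lemma 3.2, $\Omega$ misses the boundary of $Q(y)$ for $y\in V_0$. Since $\Omega$ is connected,
$$y\in V_0\ \text{ and }\ p_0\in Q(y)\quad\Longrightarrow\quad\Omega\subset Q(y). \tag{3.3}$$
In particular $\Omega\subset Q(y_0)$, so $\pi$ is onto. Let $Y$ be a closed complement of $\pi^*\mathbb R^k$.

*Step 2: the surface.* For $p\in\mathbb R^k$, consider the convex function
$$F_p(a,b)=\varphi(y_0+b+\pi^*a)-\langle p,a\rangle,\qquad(a,b)\in\mathbb R^k\times Y.$$
By (2.3),
$$a\text{ minimizes }F_p(\cdot,b)\iff p\in Q(y_0+b+\pi^*a). \tag{3.4}$$
From $\Omega\subset Q(y_0)$ and the subgradient inequality we get $F_{p_0}(a,0)\ge F_{p_0}(0,0)+\rho|a|$.

Let $L$ be a Lipschitz constant of $\varphi$ on $V_0$. Choose $\delta,r>0$ such that $2Lr<\rho\delta$ and $y_0+b+\pi^*a\in V_0$ whenever $|a|\le\delta$ and $\|b\|<r$. Then
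$$F_{p_0}(a,b)>F_{p_0}(0,b)\quad\text{for }|a|=\delta,\ \|b\|<r.$$
Hence the convex function $F_{p_0}(\cdot,b)$ has a global minimizer $A(b)$ with $|A(b)|<\delta$. Put $s(b)=y_0+b+\pi^*A(b)$. By (3.4) and (3.3), $\Omega\subset Q(s(b))$. This gives
$$F_{p_0}(a,b)\ge F_{p_0}(A(b),b)+\rho|a-A(b)|\quad\text{for all }a\in\mathbb R^k. \tag{3.5}$$
So the minimizer is unique, and $A(0)=0$.

By (3.4), the same point $A(b)$ minimizes $F_p(\cdot,b)$ for *every* $p\in\Omega$. For such $p$ the function
$$v_p(b):=\min_{|a|\le\delta}F_p(a,b)=\varphi(s(b))-\langle p,A(b)\rangle$$
is convex and $L$-Lipschitz on $\{\|b\|<r\}$. Following Zajíček [17], we recover $A$ from these functions. If $u_1,\dots,u_k$ is the standard basis of $\mathbb R^k$, then
$$A_i=\rho^{-1}\big(v_{p_0}-v_{p_0+\rho u_i}\big).$$
Thus $S=\{s(b):\|b\|<r\}\subset V_0$ is a DC surface of codimension $k$ through $y_0$.

*Step 3: generic values.* For $y\in S$ we have $\Omega\subset Q(y)\setminus\pi M(y)$. Hence $\operatorname{ind}M(y)=k$, and $\pi M(y)$ is $k$-hollow by Lemma 3.2. Let $S_0$ be the set of $y\in S$ for which $\pi$ is injective on the affine hull of $M(y)$. For $y\in S_0$, $\pi$ is an affine isomorphism of that hull onto $\mathbb R^k$, so $M(y)$ is $k$-hollow. Lemma 3.1 now gives (i).

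*Step 4: all values.* By (3.2), the map
$$\sigma(w)=\frac{\pi w-p_0}{|\pi w-p_0|}\in\mathbb S^{k-1}$$
is defined and weakly continuous on $\bigcup_{y\in S}M(y)$. For $y\in S_0$, let $\Gamma_y\subset M(y)$ be the relative boundary of $\operatorname{conv}M(y)$. Since $p_0\in\operatorname{int}Q(y)$, $\sigma$ maps $\Gamma_y$ homeomorphically onto $\mathbb S^{k-1}$.

Given $y\in S$, choose $y_j\in S_0$ $(j\geq1)$ with $y_j\to y$, and put $K_i=M(y)\cup\bigcup_{j\ge i}M(y_j)$. By Lemma 2.1(ii) and the Eberlein–Šmulian theorem, each $K_i$ is weakly compact, and $\bigcap_iK_i=M(y)$.

Let $\omega$ generate $\check H^{k-1}(\mathbb S^{k-1})$. The class $\sigma^*\omega$ does not vanish on any $K_i$, because it does not vanish on $\Gamma_{y_i}\subset K_i$. By continuity, it does not vanish on $M(y)$. □

**Corollary 3.1.** *If the open set $V\subset X^*$ meets $N$, then the finite number $\kappa(V)$ equals each of the following:*

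(i) *the least dimension of a nonconvex value $M(y)$ with $y\in V$;*

(ii) *the least dimension of a hollow value $M(y)$ with $y\in V$;*

(iii) *the least codimension of a DC surface contained in $N\cap V$.*

**Proof.** By Lemma 2.3, $\dim M(y)\ge\kappa(V)$ on $N\cap V$. So the first two numbers are at least $\kappa(V)$, and by Lemma 3.1 so is the third. Theorem 3.1 gives the reverse inequalities. □

**Corollary 3.2.** *Let $X=\mathbb R^n$, let the open set $V$ meet $N$, and put $k=\kappa(V)$. Then $N_k=\{y\in V:\operatorname{ind}M(y)=k\}$ is a nonempty countable union of DC surfaces of codimension $k$. The rest of $N\cap V$ is covered by countably many DC surfaces of codimension $k+1$, and is empty if $k=n$. In particular,*
$$\dim_H(N\cap V)=n-\min_{y\in N\cap V}\dim M(y).$$

**Proof.** For $\pi\in L(\mathbb R^n,\mathbb R^k)$ and $p_0\in\mathbb R^k$, let
$$T(\pi,p_0)=\{y\in V:p_0\in\operatorname{conv}\pi M(y)\setminus\pi M(y)\}.$$
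The union of these sets is $N_k$. If $y\in T(\pi,p_0)$, then $p_0$ is interior to $\operatorname{conv}\pi M(y)$ by Lemma 3.2. As $M(y)$ is compact, the relation $y\in T(\pi,p_0)$ survives small perturbations of $(\pi,p_0)$. So pairs with rational entries suffice.

The proof of Theorem 3.1 gives a surface $S\subset T(\pi,p_0)$ through each $y_0\in T(\pi,p_0)$. By (3.4) and (3.5), $S$ is the intersection of $T(\pi,p_0)$ with the open set $\{y_0+b+\pi^*a:\|b\|<r,\ a\in\mathbb R^k\}$. By the Lindelöf property, countably many such surfaces cover $T(\pi,p_0)$.

On $(N\cap V)\setminus N_k$ we have $\dim\partial\varphi(y)=\dim M(y)\ge k+1$. Zajíček's theorem [17] states that the points where the subdifferential of a finite convex function on $\mathbb R^n$ has dimension at least $j$ are covered by countably many DC surfaces of codimension $j$. This proves the second assertion. The formula follows from Corollary 3.1. □

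For definable sets, a formula of the following type is due to Białożyt [20].

**Corollary 3.3.** *Let $C\subset\mathbb R^n$ be any nonempty closed set, and let $\Sigma$ be the set of points with more than one Euclidean nearest point in $C$. For every open set $V$ meeting $\Sigma$,*
$$\dim_H(\Sigma\cap V)+\min_{x\in\Sigma\cap V}\dim_HP_C(x)=n-1,$$
*and both terms are integers.*

**Proof.** Take $g=\frac12|\cdot|^2$ and $f=\iota_C$, so that $M=P_C$. Each value lies on a sphere, so $N=\Sigma$. With $k=\kappa(V)$, the first term is $n-k$.

By Theorem 3.1, some value over $V$ is $k$-hollow. It lies on a round sphere of dimension $k-1$, so its Hausdorff dimension is at most $k-1$.

Conversely, let $k\ge2$ and $x\in\Sigma\cap V$. Since $\dim P_C(x)\ge k$, some linear map sends the affine hull of $P_C(x)$ onto $\mathbb R^{k-1}$. The image of $P_C(x)$ is convex because $\operatorname{ind}P_C(x)\ge k$, and hence it has interior points. Therefore $\dim_HP_C(x)\ge k-1$. For $k=1$ this bound is trivial. □

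**Remark 2.** In $\mathbb R^n$, lower bounds for the dimension of singular sets are also available from [16], and for distance functions with $k=1$ the decomposition in Corollary 3.2 is that of [19]. Theorem 3.1 provides a DC graph of the least possible codimension, whatever that codimension is, together with information on every value along it. It needs no restriction on $\dim X$.

We next show that the class of DC surfaces cannot be reduced, for any $X$ and any $g$.

**Theorem 3.2.** *Let $S\subset X^*$ be a DC surface of codimension $k$. There is an admissible function $f$, bounded below and with bounded domain contained in $U$, such that*

(i) *$\lambda f+g$ is not convex;*

(ii) *$P_\lambda f(x)$ is a singleton whenever $x\in U$ and $\nabla g(x)\notin S$;*

(iii) *every value of $P_\lambda f$ on $U$ is, in the weak topology, contractible or homotopy equivalent to $\mathbb S^{k-1}$.*

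**Proof.** Let $S$ be given by (3.1). After decreasing $r$, we may assume that $s(B)\subset S$, where $B=\{b\in Y:\|b\|\le r\}$. Identify $z=b+\pi^*a\in X^*$ with $(a,b)\in\mathbb R^k\times Y$. By reflexivity we may identify $w\in X$ with $(p,q)=(\pi w,w|_Y)\in\mathbb R^k\times Y^*$, so that $\langle z,w\rangle=\langle a,p\rangle+\langle q,b\rangle$.

*Step 1: a convex function and a bounded modification of it.* Put $c=2\sum_i(\alpha_i+\beta_i)$ and
$$\gamma_p(b)=c(b)-\langle p,A(b)\rangle=\sum_i\big[(2-p_i)\alpha_i(b)+(2+p_i)\beta_i(b)\big],$$
$$\tilde\gamma_p(b)=\gamma_p(b)+(1-|p|)_+(\|b\|-r).$$
Both functions are convex on $Y$ when $|p|\le2$. Let $L$ be a common Lipschitz constant of the functions $\tilde\gamma_p$ with $|p|\le1$. Define
$$H(p,q)=\sup_{b\in B}\{\langle q,b\rangle-\gamma_p(b)\},\qquad \tilde H(p,q)=\sup_{b\in B}\{\langle q,b\rangle-\tilde\gamma_p(b)\},$$
$$C=\{(p,q):|p|\le1,\ \|q\|\le L\}.$$
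Both $H$ and $\tilde H$ are bounded on bounded sets. They are weakly lower semicontinuous, being suprema of weakly continuous functions. Moreover, $H$ is convex, and
$$H\le\tilde H\ \text{ on }X,\qquad H=\tilde H\ \text{ on }X\setminus C. \tag{3.6}$$
The inequality is clear, and so is the equality when $|p|\ge1$. Let $|p|<1$ and $\|q\|>L$. The supremum defining $\tilde H(p,q)$ is attained at some $b$, because $B$ is weakly compact and the function is concave and continuous. If $\|b\|<r$, then $q\in\partial\tilde\gamma_p(b)$, contrary to $\|q\|>L$. So $\|b\|=r$. Then $\tilde\gamma_p(b)=\gamma_p(b)$, and (3.6) follows.

*Step 2: strict convexity outside $C$.* Let $K$ be a closed ball of $X$ containing $C$ in its interior. Choose $\bar x\in U$ and $\varepsilon>0$ such that $\bar x+\varepsilon K\subset U$ and $g$ is bounded on this set. For a large constant $c_0$, the function $\tau(w)=c_0-g(\bar x+\varepsilon w)$ is continuous, strictly concave and at least $1$ on $K$. Put
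$$R(w)=\frac{\operatorname{dist}(w,C)^2}{\tau(w)}\quad(w\in K),\qquad R(w)=+\infty\quad(w\notin K).$$
On $[0,\infty)\times(0,\infty)$, the function $t^2/\tau$ is convex, nondecreasing in $t$ and nonincreasing in $\tau$. It is strictly decreasing in $\tau$ when $t>0$. Hence $R$ is convex and lower semicontinuous, it vanishes exactly on $C$, and
$$R\Big(\frac{w+w'}2\Big)<\frac{R(w)+R(w')}2\quad\text{if }w,w'\in K,\ w\ne w',\ \frac{w+w'}2\notin C. \tag{3.7}$$
Let $h_0=\tilde H+R$ and $M_0(z)=\operatorname{argmin}(h_0-z)$. Write $\Lambda=\{(A(b),b):b\in B\}$.

*Step 3: values off the surface.* Let $z=(a,b)\notin\Lambda$. The convex function $H+R-z$ attains its minimum, since $K$ is weakly compact. Suppose that a minimizer $w=(p,q)$ lies in $C$. For $w'\in X$ and small $t>0$ we have $R(w+t(w'-w))\le t^2\|w'-w\|^2$, and so
$$0\le t\big[(H-z)(w')-(H-z)(w)\big]+t^2\|w'-w\|^2 .$$
Thus $w$ minimizes $H-z$ on $X$. For $|p'|\le2$, the biconjugate theorem applied to $\gamma_{p'}+\iota_B$ gives
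$$\inf_{q'\in Y^*}(H-z)(p',q')=\langle p',A(b)-a\rangle-c(b)-\iota_B(b).$$
The left side is finite and minimal at $p'=p$, and $|p|<2$. Hence $b\in B$ and $a=A(b)$, a contradiction.

So all minimizers of $H+R-z$ lie outside $C$. They form a convex set, and by (3.7) there is only one. By (3.6), it is also the only minimizer of $h_0-z$.

*Step 4: values on the surface.* Let $z=(A(b),b)$ with $b\in B$. Then
$$h_0(w)-\langle z,w\rangle+c(b)=\big[\tilde H(p,q)+\tilde\gamma_p(b)-\langle q,b\rangle\big]+(1-|p|)_+(r-\|b\|)+R(w).$$
The three terms on the right are nonnegative. Let $T_b$ be the unit sphere of $\mathbb R^k$ if $\|b\|<r$, and the closed unit ball if $\|b\|=r$. All three terms vanish exactly when
$$p\in T_b,\qquad q\in\partial(\tilde\gamma_p+\iota_B)(b),\qquad\|q\|\le L. \tag{3.8}$$

Fix $\xi_i\in\partial\alpha_i(b)$, $\eta_i\in\partial\beta_i(b)$ and $\zeta\in\partial\|\cdot\|(b)$. For $p\in T_b$, the point
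$$q(p)=\sum_i\big[(2-p_i)\xi_i+(2+p_i)\eta_i\big]+(1-|p|)\zeta$$
belongs to $\partial\tilde\gamma_p(b)$, so $(p,q(p))$ satisfies (3.8). Therefore (3.8) describes $M_0(z)$.

For fixed $p$, the set of $q$ satisfying (3.8) is convex. Hence the homotopy $(p,q,t)\mapsto(p,(1-t)q+tq(p))$ is a deformation retraction of $M_0(z)$ onto the graph of the continuous map $q(\cdot)$. This graph is homeomorphic to $T_b$. In particular, $M_0(0)$ is not convex, so $h_0$ is not convex.

*Step 5: the function $f$.* Put $h(w)=\varepsilon h_0((w-\bar x)/\varepsilon)+\langle y_0,w\rangle$. Define $f=(h-g)/\lambda$ on $\bar x+\varepsilon K$, and $f=+\infty$ elsewhere. Since $g$ is bounded and continuous on this closed set, $f$ is lower semicontinuous and bounded below. Thus $\lambda_f=+\infty$. Also $\lambda f+g=h$ is proper and weakly lower semicontinuous, so $f$ is admissible.

Finally, $M(y_0+z)=\bar x+\varepsilon M_0(z)$ and $y_0+\Lambda\subset S$. Assertions (i)–(iii) follow from Steps 3 and 4. □

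## 4. Single-valuedness of $P_\lambda f$ outside thin sets and the convexity of $\lambda f+g$

In this section we combine Theorems 3.1 and 3.2 to determine the sets on which the values of $P_\lambda f$ need not be examined. All values are taken at points of $U$.

**Definition 4.1** (*Thin sets*). Let $k\in I$. A set $E\subset U$ is *$k$-thin* if $\nabla g(E)$ contains no DC surface of codimension $k$.

No measurability is required. Part (iii) below shows that thin sets can be very large.

**Proposition 4.1.** *A set $E\subset U$ is $k$-thin in each of the following cases.*

(i) *$X=\mathbb R^n$ and $\mathcal H^{n-k}(\nabla g(E))=0$. This holds if $\nabla g$ is locally Lipschitz and $\mathcal H^{n-k}(E)=0$.*

(ii) *$\dim X=\infty$ and $\nabla g(E)$ is covered by countably many compact sets.*

(iii) *For some dense set $D\subset X^*$, the set $\nabla g(E)$ misses $\operatorname{conv}\{d_0,\dots,d_k\}$ for all $d_0,\dots,d_k\in D$.*

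**Proof.** Let $S$ be given by (3.1). The projection onto $Y$ along $\pi^*\mathbb R^k$ maps $S$ onto a ball of $Y$. In case (i) this ball has positive $\mathcal H^{n-k}$ measure. In case (ii) it is not covered by countably many compact sets, by Baire's theorem. In both cases $S\not\subset\nabla g(E)$.

For (iii), define a Lipschitz map $\Phi:X^*\to\mathbb R^k$ by $\Phi(y_0+b+\pi^*a)=a-A(b)$. Let $\Delta\subset\mathbb R^k$ be a simplex with vertices $a_0,\dots,a_k$ that contains the closed unit ball. Choose $d_j\in D$ within distance $\varepsilon$ of $y_0+\pi^*a_j$, and let $\ell:\Delta\to X^*$ be the affine map with $\ell(a_j)=d_j$. Then $\|\ell(a)-y_0-\pi^*a\|\le\varepsilon$ on $\Delta$.

For small $\varepsilon$ and all $a\in\Delta$, the $Y$-component of $\ell(a)-y_0$ has norm less than $r$, and $|a-\Phi(\ell(a))|\le1$. By Brouwer's theorem, $a\mapsto a-\Phi(\ell(a))$ has a fixed point $a\in\Delta$. Then $\Phi(\ell(a))=0$, so $\ell(a)\in S\cap\operatorname{conv}\{d_0,\dots,d_k\}$. Again $S\not\subset\nabla g(E)$. □

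In $\mathbb R^n$, the equivalence of (i) and (ii) in the next theorem is [5, Theorem 4.2]. Conditions (iii) and (iv) weaken the convex-valuedness used in [8].

**Theorem 4.1.** *Let $E_k\subset U$ be given for $k\in I$. If each $E_k$ is $k$-thin, then the following statements are equivalent for every admissible $f$.*

(i) *$\lambda f+g$ is convex.*

(ii) *$P_\lambda f\circ\nabla g^*$ is maximal monotone.*

(iii) *No value of $P_\lambda f$ is hollow.*

(iv) *$\check H^{k-1}(P_\lambda f(x))=0$ for all $k\in I$ and $x\in U\setminus E_k$.*

*If some $E_k$ is not $k$-thin, then there is an admissible $f$ that satisfies* (iv) *but not* (i).

**Proof.** If (i) holds, then $M=\partial\varphi$ by Lemma 2.2, and this operator is maximal monotone [24]. A maximal monotone operator has convex values, so (ii) implies (iii) and (iv).

If (i) fails, then $N\ne\emptyset$. Apply Theorem 3.1 with $V=X^*$ to obtain $k$ and $S$. Its first assertion contradicts (iii). Since $E_k$ is $k$-thin, there is $x\in U\setminus E_k$ with $\nabla g(x)\in S$, and the second assertion contradicts (iv).

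Finally, suppose that $\nabla g(E_k)$ contains a DC surface of codimension $k$, and take $f$ from Theorem 3.2. The values of $P_\lambda f$ can have nonzero cohomology only in degree $k-1$, and only at points of $E_k$. So (iv) holds and (i) fails. □

**Theorem 4.2.** *Let $E\subset U$ and $m\in I\cup\{\infty\}$. The following statements are equivalent.*

(i) *$E$ is $k$-thin for every $k\in I$ with $k\le m$.*

(ii) *$\lambda f+g$ is convex for every admissible $f$ such that $P_\lambda f$ is single valued on $U\setminus E$ and $\check H^j(P_\lambda f(x))=0$ for all $x\in E$ and all integers $j\ge m$.*

*In particular ($m=\infty$), single-valuedness on $U\setminus E$ alone forces the convexity of $\lambda f+g$ for all admissible $f$ if and only if $\nabla g(E)$ contains no DC surface of finite codimension.*

**Proof.** If (i) holds, apply Theorem 4.1 with $E_k=E$ for $k\le m$ and $E_k=\emptyset$ for $k>m$. If $\nabla g(E)$ contains a DC surface of codimension $k\le m$, then the function of Theorem 3.2 violates (ii), because $k-1<m$. □

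**Remark 3.** In $\mathbb R^n$ a point is a DC surface of codimension $n$. So a nonempty set can be removed only under some restriction on the values, and Theorem 4.2 gives the exact trade-off with their cohomology. If $\dim X=\infty$, no such restriction is needed when $\nabla g(E)$ is $\sigma$-compact or misses a dense convex set. The latter case is a conclusion of the type found by Tsar'kov [12] and Ricceri [13].

We can now extend the theorem of Kan and Song. The equivalence of (i)–(v) is theirs in $\mathbb R^n$; for reflexive spaces, compare [6]. The new conditions are (vi)–(viii).

**Theorem 4.3.** *Suppose that $g$ is Legendre and 1-coercive, that $f$ is admissible, and that $E_k\subset U$ is $k$-thin for each $k\in I$. The following statements are equivalent.*

(i) *$P_\lambda f(x)$ is a singleton for every $x\in U$.*

(ii) *$P_\lambda f\circ\nabla g^*$ is a single-valued maximal monotone operator.*

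(iii) *$(\lambda f+g)^*$ is Gâteaux differentiable on $X^*$.*

(iv) *$e_\lambda f\circ\nabla g^*$ is Gâteaux differentiable on $X^*$.*

(v) *$\lambda f+g$ is an essentially strictly convex function.*

(vi) *Every convex value of $P_\lambda f$ is a singleton, and no value is hollow.*

(vii) *Every convex value of $P_\lambda f$ is a singleton, and $\check H^{k-1}(P_\lambda f(x))=0$ for all $k\in I$ and $x\in U\setminus E_k$.*

(viii) *No value of $P_\lambda f$ contains an arc (a homeomorphic copy of $[0,1]$ in the norm topology), and $P_\lambda f$ is single valued on $U\setminus E_1$.*

**Proof.** Lemma 2.1(iii) gives (i) ⇔ (iii), and (2.1) gives (iii) ⇔ (iv). By Lemma 2.2, (i) implies that $h$ is convex and $M=\partial\varphi$; hence (i) ⇔ (ii). Both (iii) and (v) thus imply that $h$ is convex, and for convex $h$ they are equivalent by the duality recalled in Section 2.

Clearly (i) implies (vi)–(viii). If (vi) or (vii) holds, then $h$ is convex by Theorem 4.1. All values are then convex, and hence singletons.

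Suppose that (viii) holds and that $h$ is not convex. Apply Theorem 3.1 with $V=X^*$. A $k$-hollow set with $k\ge2$ contains an arc, so $k=1$. Then $M$ is multivalued at every point of a DC surface of codimension one. This surface must lie in $\nabla g(E_1)$, which is impossible. So $h$ is convex. The values of $P_\lambda f$ are therefore convex sets without arcs, that is, singletons. □

**Corollary 4.1.** *Let $X$ be separable, and let $D\subset X^*$ be countable and dense. Suppose that $f$ is admissible and that no value of $P_\lambda f$ contains an arc, as is the case when all values are countable. If $P_\lambda f$ is single valued on each of the countably many sets $\nabla g^*([d,d'])$ with $d,d'\in D$, then it is single valued on $U$, and $\lambda f+g$ is essentially strictly convex.*

**Proof.** The complement in $U$ of the union of these sets is 1-thin by Proposition 4.1(iii). Apply Theorem 4.3(viii). □

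**Remark 4.** The first clauses of (vi)–(viii) cannot be dropped. On $\mathbb R^n$ with $n\ge2$, let $g=\frac12|\cdot|^2$ and $\lambda f(w)=\frac12(|w|-1)_+^2-\frac12|w|^2$. Then $f$ is Lipschitz, hence admissible. The mapping $P_\lambda f$ is single valued outside the 1-thin set $\{0\}$, while $P_\lambda f(0)$ is the unit ball.

The last part of [5, Theorem 4.3] concerns the differentiability of $e_\lambda f$ itself, and assumes that $\nabla^2g$ is positive definite. For singular Hessians, Kabgani and Ahookhosh [25] showed that differentiability at $x$ only forces differences of points of $P_\lambda f(x)$ into $\ker\nabla^2g(x)$. Combined with Theorem 3.1, this observation still yields convexity when the degeneracy is thin.

**Corollary 4.2.** *Let $X=\mathbb R^n$, let $g$ be of class $C^2$ on $U$, and suppose that*
$$Z_k=\{x\in U:\dim\ker\nabla^2g(x)\ge k\}$$
*is $k$-thin for $k=1,\dots,n$; it suffices that $\mathcal H^{n-k}(Z_k)=0$. If $f$ is admissible and $e_\lambda f$ is differentiable on $U$, then $\lambda f+g$ is convex.*

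**Proof.** By (2.1),
$$\varphi(\nabla g(x))=\langle\nabla g(x),x\rangle-g(x)-\lambda e_\lambda f(x),$$
so $\varphi\circ\nabla g$ is differentiable. By Lemma 2.1, its derivative at $x$ in the direction $d$ is $\max_{w\in P_\lambda f(x)}\langle d,\nabla^2g(x)w\rangle$. This is linear in $d$, so $\nabla^2g(x)w$ is the same for all $w\in P_\lambda f(x)$. Hence $\dim P_\lambda f(x)\le\dim\ker\nabla^2g(x)$.

If $\lambda f+g$ were not convex, Theorem 3.1 and Lemma 2.3 would give a DC surface $S$ of some codimension $k$ with $\dim M(y)\ge k$ for all $y\in S$. Then $S\subset\nabla g(Z_k)$, a contradiction. □

For instance, Corollary 4.2 applies to $g(x)=x_1^2+|x|^4$ on $\mathbb R^n$, $n\ge2$. Its Hessian has rank one at the origin and is positive definite elsewhere. The corollary does not apply to $g(x)=|x|^4$, for which $Z_n=\{0\}$, and there its conclusion fails: the indicator function of the unit sphere has the differentiable envelope $\lambda^{-1}(3|x|^4-4|x|^3+1)$.
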